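# Certified Curvature Explodes: The Communication Cost of Layer-wise Surrogates under Model Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate Minimization (`SM`) trains a network split across GPUs by giving each layer a local loss whose curvature is guaranteed to dominate the true curvature. This guarantee is assembled from short messages between neighbouring layers. We ask how much it must overestimate.

For wide Gaussian networks of width $n$ and depth $m$, we find an explicit $\lambda$ such that every guaranteed bound computed with $o(n^2)$ bits per link is $\Omega(\lambda^m)$, whatever the messages and the number of passes. For ReLU, tanh and other standard activations, a recursion with one scalar per layer attains this order, while the true curvature is $O(m^2\chi^m)$ with $\chi\le\lambda/4$. A loss of a factor 4 per layer is therefore unavoidable. For ReLU the optimal factor is exactly 4, whereas the practical rule of `SM` loses $3+2\sqrt2$. The $n^2$ threshold is tight up to logarithms, and we determine how it falls when a small failure probability is allowed. For ReLU and linear networks, an exact isoperimetric inequality for matrix products extends the lower bound to exponential depth and to almost all directions.

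## 1. Introduction

Under model parallelism no device sees all the weights, yet the curvature of the loss in an early layer depends on every later layer. The `SM` algorithm of Asad et al. [1] handles this with a backward recursion. Each layer receives an upper bound on the curvature with respect to its output and passes on an upper bound with respect to its input. Unlike most block-diagonal approximations, the result comes with a guarantee. In the practical version [1, Appendix A], each matrix message is replaced by a multiple of the identity.

Earlier work on propagating curvature falls into two groups. The first computes it exactly or approximately. Exact recursions pass dense $n\times n$ matrices [2, 4], and the layer-separable majorizer of [3] is built from exact Jacobians. Kronecker approximations [12] are cheaper but need not be upper bounds.

The second group certifies Lipschitz constants, through products of layer norms [15], splittings between adjacent layers [18], or semidefinite programs [5]. For random networks, the product of norms has been evaluated in [19] and the true Jacobian spectrum in [14]. Comparing them shows that this particular bound is exponentially loose. It leaves open whether a diagonal, sparse or low-rank message could remove the loss. Communication lower bounds for distributed optimization, such as [17], concern worst-case data and do not address depth.

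In this paper, we determine the best growth rate in depth over *all* protocols with subquadratic messages. To our knowledge, this question has not been considered before. The lower bound holds at ordinary random initialization. The matching protocol is a small change to `SM`: split each activation derivative evenly between the two adjacent layers.

Section 2 sets up the model. Section 3 gives the new recursion and the three theorems, and Section 4 evaluates the rates for common activations. All proofs are in the appendix.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A pipeline has stages $0,\dots,m$. Stage 0 computes $z_0=\theta x\in\mathbb R^n$ from a unit input $x$. Stage $i\ge1$ holds $W_i\in\mathbb R^{n\times n}$ and computes $a_i=W_iz_{i-1}+b_i$, with $z_i=\phi(a_i)$ for $i<m$. The loss is $\frac12|a_m-y|^2$.

Let $D_i=\operatorname{diag}\phi'(a_i)$ for $0<i<m$, let $D_0=D_m=I$, and put
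$$A_i=|D_i|^{1/2}\ \text{(entrywise)},\qquad J=W_mD_{m-1}W_{m-1}\cdots D_1W_1 .$$
If the residual is zero, the Hessian block of stage 0 is the form $\Delta\mapsto|J\Delta x|^2$. For piecewise linear $\phi$ this holds for any residual, away from kinks. A local loss that majorizes the loss and is tangent to it must dominate this form. Stage 0 therefore needs a matrix $\mathbb H\succeq J^\top J$. The number $\beta=\|\mathbb H\|$ is a lower bound on the smoothness constant in the convergence rate of [1, Theorem 1].

**Protocols.** In a *$B$-bit protocol*, neighbouring stages exchange bits on a fixed schedule, in both directions and over any number of rounds. At most $B$ bits cross each link. Local computation is unlimited. Every stage is given shared random coins and the exact forward pass $F=(z_0,a_1,b_1,\dots,a_m,b_m)$ for free. At the end, stage 0 outputs $\mathbb H\succeq0$, possibly $\infty\cdot I$.

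The protocol has *error $\delta$* if, for every fixed network, $\mathbb H\succeq J^\top J$ with probability at least $1-\delta$ over the coins. It is *guaranteed* if it is deterministic and $\delta=0$. Validity is required for all weights, but we measure the size of $\mathbb H$ only at random initialization.

**Initialization.** Weights are independent $N(0,s^2/n)$ and biases are independent $N(0,s_b^2)$. The activation is Lipschitz, non-constant, and $C^1$ outside a finite set, on which we put $\phi'=0$. As in [14], the forward pass is stationary. That is, for $Z\sim N(0,1)$ and some $q>0$,
$$q=s^2\,\mathbb E\phi(\sqrt qZ)^2+s_b^2,\qquad |z_0|^2/n\to\mathbb E\phi(\sqrt qZ)^2 .$$
With $d=|\phi'(\sqrt qZ)|$ and $\bar d=\sup|\phi'|$, define
$$\chi=s^2\,\mathbb E d^2,\qquad \Phi(t)=\mathbb E\frac{d}{1-td},\qquad \lambda=s^2\inf_{0<t<1/\bar d}\frac{\Phi(t)}t. \tag{1}$$
Here $\chi$ is the usual growth factor of squared gradient norms. Since $td(1-td)\le\frac14$,
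$$\lambda\ge4\chi, \tag{2}$$
with equality exactly when $d$ takes a single non-zero value.

Two of our upper bounds assume that large slopes do not favour large pre-activations:
$$\mathbb E\big[(Z^2-1)\mathbf 1\{d>\tau\}\big]\le0\quad\text{for all }\tau\ge0. \tag{S}$$
This holds for ReLU and leaky ReLU. It also holds whenever $|\phi'(a)|$ is a non-increasing function of $|a|$, as for the identity, tanh, hard tanh and the sigmoid.

## 3. Certified Curvature

We first give the improved recursion and then show that no protocol with short messages has a better growth rate.

**Algorithm 1** Balanced curvature backpropagation

```
Input: weights W_1, ..., W_m and the forward pass
c_m = 1
for i = m down to 1 do
    Stage i sends c_{i-1} = c_i * ||A_i W_i A_{i-1}||^2 to stage i-1
end
Return H = c_0 * I
```

**Proposition 1.** *Let $J_m=I$ and $J_{i-1}=J_iW_iD_{i-1}$, so that $J_0=J$. For every network, $J_i^\top J_i\preceq c_iA_i^2$ for all $i$. Consequently, with $u_0=\Delta\theta\,x$ and $u_i=\Delta W_iz_{i-1}+\Delta b_i$, the Gauss–Newton form has the block-diagonal majorizer*
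$$\Big|\sum_{i=0}^mJ_iu_i\Big|^2\le(m+1)\sum_{i=0}^mc_i|A_iu_i|^2 .$$

A related square-root splitting, applied to the singular values of the weights, appears in [18]. Our main result shows that the present splitting is optimal.

**Theorem 1.** *Fix $m\ge2$ and let $n\to\infty$. Each bound on $\beta$ or $\|J\|$ below holds with probability tending to one, and $C$ depends only on $\phi,s,q$.*

1. *(Lower bound.) If a protocol has error $\delta\to0$ and $B=o\big(n\min\{n,\log(1/\delta)\}\big)$, then*
$$\beta\ge\lambda^m/(2\bar d^{\,2}).$$
*This includes every guaranteed protocol with $B=o(n^2)$.*
2. *(Matching protocol.) Under (S), Algorithm 1 gives a guaranteed protocol with $B=O(\log n)$ and $\beta\le C\lambda^m$.*
3. *(True curvature.) Under (S), $\|J\|^2\le Cm^2\chi^m$.*
4. *(Tight threshold.) For fixed $\epsilon>0$ and any $\delta\in[0,\frac12]$, some protocol with error $\delta$ and $B=O\big(n\log^2n\cdot\min\{n,\log(1/\delta)\}\big)$ has $\beta\le2\|J\|^2+\epsilon$.*

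Under (S), tuning the initialization so that $\chi=1$ keeps the true curvature polynomial in depth. By (2), the certified curvature still grows at least like $4^m$.

The reason is that a short transcript says little about the many singular vectors near the top of each layer's spectrum. It therefore cannot exclude a network in which these vectors line up from layer to layer. The next theorem is an exact form of this principle. Let $\gamma$ denote the law of a matrix with i.i.d. centred Gaussian entries, of the size indicated by context.

**Theorem 2.** *Let $R_i$ be a Borel set of $n_i\times n_{i-1}$ matrices, and let $r_i>0$ satisfy $\gamma(R_i)\ge\gamma\{\|G\|\le r_i\}$. Then*
$$\sup_{G_i\in R_i}\|G_m\cdots G_1\|\ge r_1\cdots r_m .$$

Equality holds for operator-norm balls. So among all layer-by-layer tests that random weights pass with given probabilities, testing the norms certifies the best bound on the product. The proof iterates a one-matrix symmetrization inequality of Haddad [7], which builds on [8].

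Theorem 2 loses nothing as the depth grows, and this gives the following consequence.

**Theorem 3.** *Let $(\phi,s^2)$ be $(\text{identity},1)$ or $(\text{ReLU},2)$, with no biases. For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$ and all $m\le e^{\eta n}$. For every guaranteed protocol with $B\le\eta n^2$, with probability at least $1-e^{-\eta n}$, all but at most $9B/n+8$ eigenvalues of $\mathbb H$ are at least*
$$(4-\epsilon)^{m-1}/12 .$$
*By contrast, the average eigenvalue of $J^\top J$ has expectation at most 2.*

A local loss can thus have moderate curvature in only $O(1+B/n)$ directions of activation space. This is a property of the local loss itself, so additional inner steps do not change it.

## 4. Examples

The rule in [1, Appendix A] sends the top eigenvalue of $H_{zz}$ plus a positive slack. Here $H_{zz}$ is the second derivative of the recursively defined surrogate $\Psi$, as in the proof of their Proposition 1. In our setting it equals the incoming scalar times $(D_iW_i)^\top D_iW_i$. That rule therefore returns at least $\prod_i\|D_iW_i\|^2$.

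Suppose $d\in\{0,1\}$ and $p=\mathbb P(d=1)$. Given $F$, the non-zero rows of $D_iW_i$ restricted to $z_{i-1}^\perp$ form a Gaussian matrix of size about $pn\times n$. Its squared norm tends to $s^2(1+\sqrt p)^2$, while (1) gives $\chi=s^2p$ and $\lambda=4s^2p$.

| Activation | Rule of [1], at least | Algorithm 1 (optimal) |
|---|---|---|
| Identity | $4$ | $4$ |
| ReLU | $3+2\sqrt2\approx5.83$ | $4$ |
| Hard tanh, unsaturated fraction $p$ | $(1+p^{-1/2})^2$ | $4$ |

Table 1: Growth per layer of the certified curvature, divided by $\chi$.

Over 30 interior ReLU layers, the two rates differ by a factor of about $8\times10^4$. For tanh and the sigmoid, $d$ is not constant, so the unavoidable factor $\lambda/\chi$ is strictly larger than 4.

## 5. Discussion

A guaranteed curvature bound is exponentially loose in depth unless some link carries on the order of one bit per weight of a layer. Theorem 1 also identifies the way out. Accepting failure probability $\delta$ lowers the cost to about $n\log(1/\delta)$ bits.

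Our results concern the bound available at Gaussian initialization. They are not lower bounds on training time, since the few good directions in Theorem 3 may be well chosen. They do not cover orthogonal initialization or residual connections. We also leave open what randomized protocols can achieve in a single backward pass.

# Supplementary Material

## Appendix A. Practical Considerations

To run Algorithm 1, stage $i$ needs the diagonal of $A_{i-1}$, which can travel with the activations. For ReLU and tanh it is a function of $z_{i-1}$. Each $c_i$ may be replaced by any upper bound without affecting Proposition 1. That proposition supplies only the Gauss–Newton part of the local losses and does not bound their remaining terms.

Theorem 1(1) still holds if the stages are given the forward passes of a micro-batch of $k=o(n)$ inputs. Conditioning then fixes $W_i$ on a subspace of dimension at most $k$, which changes the $O(1)$ term in Step 1 of Lemma 3 to $O(k)$.

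## Appendix B. Proofs

We use three observations throughout. Lemmas 1–4 and the standard Gaussian inequalities are stated in Appendix C.

**Conditioning.** Let $\hat z_i=z_i/|z_i|$ and $\Pi_i=I-\hat z_i\hat z_i^\top$. Then
$$W_i=W_i\hat z_{i-1}\hat z_{i-1}^\top+G_i\Pi_{i-1}. \tag{3}$$
The first term is determined by $F$. The $G_i$ have i.i.d. $N(0,s^2/n)$ entries and are independent of each other and of $F$. In particular, the $W_i$ are independent given $F$.

For fixed $m$, apply the law of large numbers layer by layer. It shows that, for $0<i<m$, we have $z_i\ne0$ with probability tending to one, and the empirical law of the diagonal of $A_i^2$ converges in probability to the law of $d$.

**Rectangles** [10]. Fix $F$ and the coins. The weights that produce a given transcript form a product $R_1\times\dots\times R_m$. Here $R_i$ consists of the $W_i$, consistent with $F$, for which stage $i$ sends the recorded bits when fed the recorded bits. It depends only on the at most $2B$ bits on the links of stage $i$.

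**Use of (S).** Let $w\sim N(0,1)$ be jointly Gaussian with $Z$. Then $\mathbb E[w^2-1\mid Z]$ is a non-negative multiple of $Z^2-1$. Integrating (S) over $\tau$ gives
$$\mathbb E[\psi(d)w^2]\le\mathbb E\psi(d) \tag{4}$$
for every continuous non-decreasing $\psi$ on $[0,\bar d]$.

### Proof of Proposition 1

Write $D_i=A_iS_iA_i$, where $S_i$ is a diagonal sign matrix. The claim is trivial for $i=m$. If it holds for $i$, then
$$|J_{i-1}v|^2\le c_i\big|(A_iW_iA_{i-1})S_{i-1}A_{i-1}v\big|^2\le c_{i-1}|A_{i-1}v|^2 .$$
The block-diagonal bound follows by Cauchy–Schwarz. ∎

### Proof of Theorem 1

**(1)** Put $L=\lambda^m/(2\bar d^{\,2})$. Suppose that $\mathbb P(\beta\le L)\ge2\epsilon$ along a subsequence, for some $\epsilon>0$. We may assume $B\ge1$. Let
$$\ell=\min\{n,\log(1/\delta)\},\qquad \omega=n\ell/B\to\infty,\qquad t=\lceil\sqrt\omega\,n/\ell\rceil.$$
Run $t$ copies of the protocol with independent coins, and *accept* if at least $\epsilon t$ of them return $\beta\le L$. This uses $B'=tB\le2n^2/\sqrt\omega=o(n^2)$ bits per link.

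The expected fraction of copies returning $\beta\le L$ is at least $2\epsilon$, so $\mathbb P(\text{accept})\ge\epsilon$. On a network with $\|J\|^2>L$, each copy does so with probability at most $\delta$. Hence, for large $n$,
$$\mathbb P(\text{accept},\ \|J\|^2>L)\le2^t\delta^{\epsilon t}\le e^{-\epsilon\sqrt\omega\,n/2}. \tag{5}$$

Given $F$ and the coins, there are at most $2^{mB'}$ rectangles. Intersect each with $\{\max_i\|W_i\|\le3s\}$, which removes $o(1)$ probability overall. Discard those whose conditional probability is below $2^{-mB'}/n$, which removes at most $1/n$. Finally, discard an $o(1)$ fraction of forward passes, so that the empirical laws converge uniformly over the rest and all $z_i\neq0$.

The remaining accepting rectangles have total probability at least $\epsilon-o(1)$. Lemma 3 holds along every sequence of such rectangles, hence uniformly over them. It gives
$$\mathbb P(\text{accept},\ \|J\|^2>L)\ge(\epsilon-o(1))\,e^{-O(n)},$$
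which contradicts (5).

**(2)** Round each $c_i$ up to a multiple of $1/n$, and send $\infty$ if it exceeds $n$. The protocol is valid by Proposition 1. The two end factors are each at most $4s^2\bar d+o(1)$, and Lemma 1 bounds the others. Thus $\beta\le(4s^2\bar d)^2\lambda^{m-2}+o(1)$.

**(3)** Let $X_0=I$ and $X_k=D_kG_k\Pi_{k-1}X_{k-1}$. For $0<k<m$ we have $s^2\|D_k\|_F^2/n\to\chi$. Condition on $F$ and $X_{k-1}$. Second moments, Chevet's inequality and Gaussian concentration give, by induction and up to $o(1)$ terms in probability,
$$\frac{\|X_k\|_F}{\sqrt n}\le\chi^{k/2},\qquad |X_k^\top\hat z_k|\le s\bar d\chi^{(k-1)/2},\qquad \|X_k\|\le\sqrt\chi\,\|X_{k-1}\|+s\bar d\chi^{(k-1)/2}.$$
The last layer costs a factor of at most $3s$, so $\|X_m\|\le Cm\chi^{m/2}$. Telescoping (3) gives
$$J=X_m+\sum_{i=1}^m\big(D_mW_m\cdots D_iW_i\hat z_{i-1}\big)\big(X_{i-1}^\top\hat z_{i-1}\big)^\top .$$

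Let $v$ be a unit vector determined by the layers below $k$, where $k<m$. Given those layers, the coordinates of $(W_kv,a_k)$ are i.i.d. Gaussian pairs. By (4) with $\psi(d)=d^2$, we get $|D_kW_kv|^2\le\chi+o(1)$. Each of the $m$ summands therefore has norm at most $C\chi^{m/2}$.

**(4)** If some $\|W_i\|>3s$, the stages report this and the output is $\infty\cdot I$. Otherwise all partial products have bounded norm. Passing them backward with $O(\log n)$ bits per entry tells stage 0 the matrix $J$ to within $1/n$ in norm. This gives a guaranteed protocol with $O(n^2\log n)$ bits.

When $\log(1/\delta)<n$, use the power method [9] instead. Let $k=\lceil\log_2(4n)\rceil$ and $\tau=(\epsilon/4)^k$, and let $v$ be a shared uniform unit vector. In $k$ forward and backward passes, compute $\tilde v$ within $\tau$ of $(J^\top J)^kv$. Norms and rounding errors grow by at most $n^{O(1)}$, so $O(\log n)$ bits per entry suffice.

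Output $\beta I$ with $\beta=2(|\tilde v|+\tau)^{1/k}$, which is at most $2\|J\|^2+\epsilon$. With probability at least $\frac12$, the component of $v$ along a top eigenvector has size at least $1/(4n)\ge2^{-k}$, and then $\beta\ge\|J\|^2$. Take the maximum over $\lceil\log_2(1/\delta)\rceil$ independent runs. ∎

### Proof of Theorem 2

By decreasing each $r_i$ arbitrarily little, we may assume the $R_i$ are bounded. Let $K_0$ be the unit ball, and let $K_i$ be the closed convex hull of $\{Gv:G\in R_i,\ v\in K_{i-1}\}$.

Each $K_i$ is compact and symmetric. It has non-empty interior, since otherwise $R_i$ would lie in a proper subspace of matrices and have measure zero. By Lemma 4,
$$\gamma\{\|G\|\le r_i\}\le\gamma(R_i)\le\gamma\{GK_{i-1}\subseteq K_i\}\le\gamma\Big\{\|G\|\le\frac{\operatorname{vr}(K_i)}{\operatorname{vr}(K_{i-1})}\Big\}.$$
The distribution function of $\|G\|$ is strictly increasing, so $\operatorname{vr}(K_i)\ge r_i\operatorname{vr}(K_{i-1})$. Hence $\operatorname{vr}(K_m)\ge r_1\cdots r_m$. Finally, $K_m$ lies in the ball of radius $\sup\|G_m\cdots G_1\|$. ∎

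### Proof of Theorem 3

Constants $c,c'>0$ depend only on $\epsilon$.

**Reduction to a Gaussian product.** Set $z_m=a_m$, $E_i=\operatorname{range}(D_i)\cap z_i^\perp$ and $n_i=\dim E_i$. Given a non-zero input, the number of active ReLUs in a layer is $\text{Binomial}(n,\frac12)$. So with probability at least $1-me^{-cn}$, all $z_i\ne0$ and all $n_i\ge(1-\epsilon/8)n/s^2$. Fix such an $F$.

Let $\Gamma_i:E_{i-1}\to E_i$ be $W_i$ followed by the orthogonal projection $P_{E_i}$. By (3), the $\Gamma_i$ are independent matrices with i.i.d. $N(0,s^2/n)$ entries. Since $D_iW_iz_{i-1}=z_i$, all weights consistent with $F$ satisfy
$$P_{E_m}J|_{E_0}=\Gamma_m\cdots\Gamma_1. \tag{6}$$

**The rectangle is large.** There are at most $4^B$ candidates for each $R_i$. So with probability at least $1-me^{-n}$, every $R_i$ of the realized transcript has conditional measure at least $\pi:=4^{-B}e^{-n}$. Fix such a transcript and its output $\mathbb H$. Then $\mathbb H\succeq J^\top J$ on the whole rectangle.

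**Layers $i\ge2$.** Each $\Gamma_i$ has a square submatrix of order $\lceil(1-\epsilon/8)n/s^2\rceil$. Its singular values follow the quarter-circle law with edge $\sqrt{4-\epsilon/2}$. Its Frobenius distance from $\{\|\cdot\|^2\le4-\epsilon\}$ therefore has median at least $c\sqrt n$. Gaussian concentration gives
$$\mathbb P(\|\Gamma_i\|^2\le4-\epsilon)\le e^{-c'n^2}\le\pi$$
for small $\eta$ and large $n$.

**The first layer.** Let $k=\lceil9B/n\rceil+7$, and let $h$ be the $(k+1)$-th smallest eigenvalue of $\mathbb H$. There is a $k$-dimensional subspace $V\subseteq E_0$ on which $v^\top\mathbb Hv\le h|v|^2$.

If $\|\Gamma_1|_V\|^2\le\frac1{12}$, then $\|\Gamma_1|_V\|_F^2\le\frac k{12}$. A chi-squared variable with $kn_1\ge kn/3$ degrees of freedom is then below one eighth of its mean. Under the Gaussian law of $\Gamma_1$, Chernoff's bound makes the probability of this at most
$$(e/8)^{kn_1/2}\le e^{-kn/6}\le\pi.$$

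**Conclusion.** By Fubini's theorem, we can fix the entries of $W_i$ outside $\Gamma_i$ (outside $\Gamma_1|_V$ when $i=1$) so that the resulting section of $R_i$ has measure at least $\pi$. Theorem 2 and (6) give $h\ge(4-\epsilon)^{m-1}/12$. The failure probability is at most $m(e^{-cn}+e^{-n})\le e^{-\eta n}$ for small $\eta$.

For the last claim, sign symmetry of the rows gives $\mathbb E|D_iW_iv|^2\le|v|^2$ for $i<m$, conditionally on the earlier layers. Hence $\mathbb E\|J\|_F^2\le s^2n\le2n$. ∎

## Appendix C. Helper Lemmas

We use the following standard facts.

- **Gaussian concentration** [11]. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean or median by $t$ with probability at most $2e^{-t^2/2L^2}$.
- **Chevet's inequality** [6, 11]. For a standard Gaussian matrix, $\mathbb E\|PGQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$.
- **Slepian's inequality** [6, 11]. Suppose centred Gaussian processes $X,Y$ have equal variances and $X$ has the larger covariances. Then $\mathbb E\sup(X+f)\le\mathbb E\sup(Y+f)$ for every deterministic $f$.
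- **Talagrand's inequality** [16]. A standard Gaussian vector conditioned on a set of probability $\pi$ can be coupled with an unconditioned one at mean squared distance at most $2\log(1/\pi)$.
- **Functional calculus.** For symmetric $X,Y$, we have $\|f(X)-f(Y)\|_F\le\operatorname{Lip}(f)\|X-Y\|_F$.

**Lemma 1.** *Under (S), $\|A_iW_iA_{i-1}\|^2\le\lambda+o(1)$ in probability for $1<i<m$.*

**Proof.** We use Gordon's comparison [6]. Condition on $F$ and write (3) as $\sqrt nW_i/s=w\hat z^\top+G\Pi$, with $G$ standard. Let $x$ and $y$ range over the images of the unit sphere under $A_{i-1}$ and $A_i$, respectively. With independent standard Gaussians $\xi\in\mathbb R$ and $g,h\in\mathbb R^n$, put
$$X=y^\top G\Pi x+|y||\Pi x|\xi,\qquad Y=|y|\langle g,\Pi x\rangle+|\Pi x|\langle h,y\rangle .$$
The covariance of $X$ exceeds that of $Y$ by
$$(|y||y'|-\langle y,y'\rangle)(|\Pi x||\Pi x'|-\langle\Pi x,\Pi x'\rangle)\ge0,$$
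and the variances agree. Jensen's and Slepian's inequalities give
$$\frac{\sqrt n}s\,\mathbb E\|A_iW_iA_{i-1}\|\le\mathbb E\sup_{x,y,\alpha}\Big(|y|\langle\Pi g,x\rangle+|x|\langle w\cos\alpha+h\sin\alpha,y\rangle\Big). \tag{7}$$

Fix $0<t<1/\bar d$. If $x=Av$ with $|v|=1$ and $A^2=\operatorname{diag}(d_j)$, then Cauchy–Schwarz gives, for any $u$,
$$\langle u,x\rangle^2\le(1-t|x|^2)\sum_j\frac{d_ju_j^2}{1-td_j}.$$
Apply this to both inner products in (7). By the law of large numbers and (4), both sums are at most $n(\Phi(t)+o(1))$, uniformly in $\alpha$, with the error tending to zero in $L^1$. Also,
$$|y|\sqrt{1-t|x|^2}+|x|\sqrt{1-t|y|^2}\le t^{-1/2}.$$
So the conditional expectation of the norm is at most $s\sqrt{\Phi(t)/t}+o(1)$. Apply Gaussian concentration and optimize over $t$. ∎

**Lemma 2.** *There is $\mu\ge\sqrt\lambda$ with the following property. Let $\bar A$ be deterministic and diagonal, with the entries of $\bar A^2$ in $[0,\bar d]$ and their empirical law converging to that of $d$. Let $G$ have i.i.d. $N(0,s^2/n)$ entries. For each $\epsilon>0$, the expected number of singular values of $M=\bar AG\bar A$ within $\epsilon$ of $\mu$ is $\Omega(n)$.*

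**Proof.** Write $\bar A^2=\operatorname{diag}(d_j)$. The entry $M_{jl}$ has variance $s^2d_jd_l/n$. In the moment expansion, only closed walks that traverse each edge of a tree twice survive. Thus
$$\frac1n\mathbb E\operatorname{tr}(MM^\top)^k\to\tau_k=s^{2k}\sum_{\mathcal T}\prod_{v\in\mathcal T}\mathbb E\,d^{\deg v},$$
where $\mathcal T$ ranges over rooted plane trees with $k$ edges. Since $\tau_k\le(4s^2\bar d^{\,2})^k$, the mean spectral law converges to a compactly supported law. Let $\mu^2=\lim\tau_k^{1/k}$ be the top of its support. It remains to show that $\mu^2\ge\lambda$.

As for simply generated trees [13], sum over all rooted plane trees to define
$$T(x)=\sum_{\mathcal T}\prod_{v\in\mathcal T}\big(x\,\mathbb E\,d^{\,1+\#\text{children}(v)}\big).$$
Decomposing at the root gives $T=x\sum_{j\ge0}\mathbb E[d^{j+1}]\,T^j$. If $x>0$ and $T(x)<\infty$, then $T\le1/\bar d$ and
$$1/x=\Phi(T)/T\ge\lambda/s^2,$$
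using monotone convergence if $T=1/\bar d$. So the radius of convergence is at most $s^2/\lambda$. The coefficient of $x^{k+1}$ is at most $\bar d\,\tau_k/s^{2k}$, and hence $\mu^2\ge\lambda$. ∎

**Lemma 3 (Alignment).** *Fix $m$. Take a sequence of forward passes such that $z_i\ne0$ for $i<m$, and such that the empirical law of the diagonal of $A_i^2$ converges to that of $d$ for $0<i<m$. Let $R_i\subseteq\{\|W_i\|\le3s\}$ satisfy $\mathbb P(W_i\in R_i\mid F)\ge e^{-o(n^2)}$. Then, for large $n$,*
$$\mathbb P\Big(\|J\|^2>\frac{\lambda^m}{2\bar d^{\,2}}\ \Big|\ F,\ W_i\in R_i\text{ for all }i\Big)\ge e^{-C'n},$$
*where $C'$ depends only on $m,\phi,s,q$.*

**Proof.** We work under the conditional law, in which the $W_i$ remain independent.

*Step 1: comparison with an unconditioned matrix.* Choose $\bar A\succeq0$ as in Lemma 2, with at most $\sqrt n$ distinct entries. After permuting the hidden units, $\|A_i-\bar A\|_F^2=o(n)$ for $0<i<m$.

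Put $\tilde A_i=A_i$ for these $i$, and $\tilde A_0=\tilde A_m=\bar A$. With the sign matrices $S_i$ from the proof of Proposition 1, define $M_i=S_i\tilde A_iW_i\tilde A_{i-1}$. Then
$$M_m\cdots M_1=\bar AJ\bar A,\qquad\|M_i\|\le3s\bar d. \tag{8}$$
By Talagrand's inequality and (3), $W_i$ can be coupled with an i.i.d. $N(0,s^2/n)$ matrix at mean squared Frobenius distance at most
$$\frac{2s^2}n\,o(n^2)+O(1)=o(n).$$
Hence $M_i$ can be coupled with $M=\bar AG\bar A$ so that $\mathbb E\|M_i-M\|_F^2=o(n)$.

*Step 2: sampling approximate singular vectors.* Fix $\epsilon\in(0,1)$ and let $f(x)=(1-|x-\mu|/\epsilon)_+$. Write $\widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. With independent $g_i\sim N(0,I_{2n})$, set
$$X_i=(u_i,v_i)=f(\widehat M_i)g_i .$$
Since $f$ is supported within $\epsilon$ of $\mu$,
$$|M_iv_i-\mu u_i|\le\epsilon|X_i|. \tag{9}$$
By functional calculus, $X=(u,v)=f(\widehat M)g_i$ satisfies $\mathbb E|X_i-X|^2=o(n)$.

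*Step 3: the two halves are nearly i.i.d.* Split $u$ and $v$ into blocks along the eigenspaces of $\bar A$. The law of $X$ is invariant under separate orthogonal transformations of all these blocks. It is also invariant under swapping $u$ and $v$, since $M^\top$ has the same law as $M$. In particular, the $k$-th blocks of $u$ and $v$ have the same mean length $\rho_k$.

Each block length has variance $O(1)$. Indeed, it is 1-Lipschitz in $g_i$, and by functional calculus its mean over $g_i$ is $O(1)$-Lipschitz in $G$ for the Frobenius norm.

Rescale the $k$-th blocks to length $\rho_k$, choosing a uniform direction if a block is zero. The resulting vector $Y$ satisfies $\mathbb E|X-Y|^2=O(\sqrt n)$. By invariance, $Y$ has law $\nu\otimes\nu$, where $\nu$ is uniform on the product of spheres of radii $\rho_k$.

Every vector in the support of $\nu$ has length $\rho=(\sum_k\rho_k^2)^{1/2}$. By Lemma 2,
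$$2\rho^2=\mathbb E\|f(\widehat M)\|_F^2-O(\sqrt n)=\Omega(n).$$
Therefore $\mathbb P(|X_i-Y|>\epsilon\rho/2)=o(1)$.

*Step 4: linking the layers.* Partition the support of $\nu\otimes\nu$ into $N=e^{O(n)}$ cells of diameter at most $\epsilon\rho/2$. Call a point $y$ of this support *bad for $i$* if
$$\mathbb P(|X_i-y|\le\epsilon\rho)<\frac1{2mN}.$$
If a cell contains a bad point, then $\mathbb P(Y\in\text{cell},\ |X_i-Y|\le\epsilon\rho/2)<1/(2mN)$. Summing over cells, the points bad for $i$ have $\nu\otimes\nu$-measure at most $1/(2m)+o(1)$.

Draw $x_0,\dots,x_m$ independently from $\nu$. By a union bound, there is an outcome in which no pair $(x_i,x_{i-1})$ is bad for $i$. Fix it. The $X_i$ are independent, so with probability at least $(2mN)^{-m}$,
$$|X_i-(x_i,x_{i-1})|\le\epsilon\rho\quad\text{for all }i.$$
On this event $|X_i|\le3\rho$, and (8) and (9) give
$$|M_ix_{i-1}-\mu x_i|\le(3s\bar d+3+\mu)\,\epsilon\rho .$$
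Telescoping yields $|M_m\cdots M_1x_0|\ge(\mu^m-C''\epsilon)\rho$, with $C''$ independent of $n$ and $\epsilon$. Choose $\epsilon$ so that $\mu^m-C''\epsilon>\mu^m/\sqrt2$. Then (8) gives $\bar d^{\,2}\|J\|^2>\mu^{2m}/2\ge\lambda^m/2$. ∎

**Lemma 4 (after Haddad [7]).** *Let $\operatorname{vr}(K)$ be the radius of the Euclidean ball with the same volume as $K$. For origin-symmetric convex bodies $K$ and $L$, possibly of different dimensions,*
$$\gamma\{GK\subseteq L\}\le\gamma\{\|G\|\le\operatorname{vr}(L)/\operatorname{vr}(K)\}.$$

**Proof.** Inequality (7) of [7, Theorem 4.5], applied to the Gaussian density, states that $\gamma\{GK\subseteq L\}$ does not decrease when $L$ is replaced by the centred ball of equal volume. Following [7, 8], we apply it twice. With $\mathbb B$ the unit ball and $K^\circ$ the polar body,
$$\gamma\{GK\subseteq L\}\le\gamma\{GK\subseteq\operatorname{vr}(L)\mathbb B\}=\gamma\{G^\top\mathbb B\subseteq\operatorname{vr}(L)K^\circ\}\le\gamma\{\|G\|\le\operatorname{vr}(L)\operatorname{vr}(K^\circ)\}.$$
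The Blaschke–Santaló inequality $\operatorname{vr}(K)\operatorname{vr}(K^\circ)\le1$ completes the proof. ∎
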